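\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sublinear quantum training of classifiers\\from minimum finding alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chakrabarti, and Wu showed that, for $n$ points in $\R^d$ and constant error, linear classification, kernel-based classification, minimum enclosing ball, and $\ell^2$-margin SVM have quantum complexity $\tilde\Theta(\sqrt n+\sqrt d)$. We give a short proof of this theorem. The algorithms are greedy, and their only quantum subroutine is minimum finding. The analysis needs no multiplicative weights, martingales, or norm estimation. For linear classification the cost is $\tO(\sqrt n/\eps^4+\sqrt d/\eps^6)$, slightly better than the earlier bounds. A single reduction gives all the lower bounds, even for succinct outputs that refer back to the input. We also show that access to the norms of the points, which the original proof uses implicitly for enclosing balls and Gaussian kernels, is necessary for those two problems.
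\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

\paragraph{Motivations.}
Let $X_1,\dots,X_n$ be points of the Euclidean unit ball $\B_d\subset\R^d$, each already multiplied by its label $\pm1$. Training a linear classifier means finding $\bar w\in\B_d$ whose margin $\min_i\ip{X_i}{\bar w}$ is within $\eps$ of the optimum
\begin{equation}\label{eq:sigma}
\sigma:=\max_{w\in\B_d}\min_{i\in[n]}\ip{X_i}{w}.
\end{equation}
Clarkson, Hazan, and Woodruff \cite{CHW} did this in classical time $\tO((n+d)/\eps^2)$. Li, Chakrabarti, and Wu \cite{LCW} showed that for constant $\eps$ the quantum complexity of this problem, and of three related ones, is $\tilde\Theta(\sqrt n+\sqrt d)$.

Their proof has two layers. The classical layer is the primal-dual method of \cite{CHW}. It contributes five lemmas: two regret bounds, two martingale concentration bounds for clipped estimators, and a second-moment bound. The quantum layer prepares states that encode the two players' distributions, estimates norms by amplitude estimation, and follows the resulting errors through the classical lemmas. The extensions to kernels and enclosing balls invoke further results of \cite{CHW}. Our aim is to prove the theorem without this apparatus. We use the following model.

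\medskip\noindent\textbf{Input model:} the entries $X_{ij}$ can be queried in superposition. For minimum enclosing ball and the Gaussian kernel only, the numbers $\|X_i\|^2$ can be queried too.

\medskip\noindent\textbf{Output model:} the output is an \emph{efficient representation} of $\bar w$, that is, a classical string from which any coordinate of $\bar w$ can be computed with $\tO(1)$ operations and input queries.

\medskip
The clause about norms is an explicit assumption in \cite{CHW}. It is absent from the theorem statement in \cite{LCW}, but the proof there uses it: the numbers $b_i=-\|X_i\|^2$ are treated as given, and the Gaussian estimator is taken from \cite{CHW}. Without the clause, these two upper bounds are false (Proposition~\ref{prop:norms}). For unit vectors it is of course automatic.

\paragraph{Contributions.}
We give a new proof of the following result.

\begin{theorem}[Main theorem; Theorem 1 of \cite{LCW}]\label{thm:main}
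Fix $\eps\in(0,1)$. For each problem below, a quantum algorithm of cost $\tO(\sqrt n+\sqrt d)$ returns, with high probability, an efficient representation of a vector $\bar w$ with $\|\bar w\|\le1$ and the stated property.
\begin{itemize}[leftmargin=*]
\item Linear classification (Section~\ref{sec:linear}):
\[\min_i\ip{X_i}{\bar w}\ge\max_{w\in\B_d}\min_i\ip{X_i}{w}-\eps.\]
\item Kernel-based classification (Section~\ref{sec:kernel}):
\[\min_i\ip{\Psi(X_i)}{\bar w}\ge\max_{\|w\|\le1}\min_i\ip{\Psi(X_i)}{w}-\eps.\]
Here $w$ and $\bar w$ lie in the feature space of the kernel $k(a,b)=\ip{\Psi(a)}{\Psi(b)}$, which is either $\ip ab^q$ for a fixed integer $q\ge1$ or $\exp(-\|a-b\|^2)$.
\item Minimum enclosing ball, or MEB (Section~\ref{sec:meb}):
\[\max_i\|\bar w-X_i\|^2\le\min_{w\in\R^d}\max_i\|w-X_i\|^2+\eps.\]
\item $\ell^2$-margin SVM (Section~\ref{sec:svm}):
\[\min_i\ip{X_i}{\bar w}^2\ge\max_{w\in\R^d}\min_i\big(2\ip{X_i}{w}-\|w\|^2\big)-\eps.\]
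\end{itemize}
Conversely, each problem requires $\Omega(\sqrt n+\sqrt d)$ queries if $\eps\le0.04$, or $\eps\le0.01$ in the case of MEB (Section~\ref{sec:lower}).
\end{theorem}

The upper bounds come from one sampling lemma and two greedy loops, each analyzed by a single one-step inequality. The only outside results we use are quantum minimum finding, the lower bound for unstructured search, and the inequalities of Markov, Chebyshev, and Hoeffding.

Theorem~\ref{thm:main} concerns constant $\eps$, but Table~\ref{tab:eps} records the dependence on $\eps$ as well. It improves on \cite{LCW} for three of the problems. For kernels, our power of $1/\eps$ on $\sqrt n$ is larger than the one stated there, and our dependence on the degree is $q^2$ rather than $q$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Problem & Stated in \cite{LCW} & This paper\\ \hline\hline
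Linear classification & $\sqrt n/\eps^4+\sqrt d/\eps^8$ & $\sqrt n/\eps^4+\sqrt d/\eps^6$\\ \hline
Kernel-based classification & $\sqrt n/\eps^4+\sqrt d/\eps^8$ & $\sqrt n/\eps^8+\sqrt d/\eps^6$\\ \hline
Minimum enclosing ball & $\sqrt n/\eps^4+\sqrt d/\eps^7$ & $\sqrt n/\eps^3+\sqrt d/\eps^4$\\ \hline
$\ell^2$-margin SVM & $\sqrt n/\eps^4+\sqrt d/\eps^7$ & $\sqrt n/\eps^4+\sqrt d/\eps^6$\\ \hline
\end{tabular}
\caption{Gate complexities, up to polylogarithmic factors.}
\label{tab:eps}
\end{table}

\paragraph{Related works.}
Most of our ingredients are known. The contribution is the way they combine to prove Theorem~\ref{thm:main}.
\begin{itemize}[leftmargin=*]
\item The closest work after \cite{LCW} is by Li, Wang, Chakrabarti, and Wu \cite{LWCW}. It treats more general matrix games and obtains $\tO(\sqrt n/\eps^4+\sqrt d/\eps^7)$ for linear classification. This is the only other proof of the linear case that we know, and it keeps both layers described above. Using Grover search to find a misclassified point is due to Wiebe, Kapoor, and Svore \cite{WKS}; with entry-wise input, their method costs $\tO(\sqrt n\,d/\eps^2)$.

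\item Our sampling lemma uses threshold sampling \cite{DLT}. Daliri et al.\ \cite{DFMSZ} apply it to inner products with probabilities proportional to squared entries, and our variance calculation is a one-sided version of theirs. Pairwise independence is known to suffice for threshold sampling; see \cite{Thorup}. Defining a sample by a hash function and listing it by quantum search is an idea we take from Apers and de Wolf \cite{AdW}. Medians that are accurate for all $n$ points at once appear in \cite[Section 2.2]{CHW}, where they serve to verify a finished classifier.

\item The perceptron that always adds the worst point is the MinOver rule of Krauth and M\'ezard \cite{KM}, and the lower bound on the length of its iterates is Novikoff's \cite{Novikoff}. See \cite{PT,RP} for related margin guarantees. Our way of avoiding norm computations, by a first-order update of the normalization, is in the spirit of Oja's rule \cite{Oja}.

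\item The loop for enclosing balls is that of B\u{a}doiu and Clarkson \cite{BC}. We analyze it by the standard telescoping argument for strongly convex functions \cite{HAK}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}

\paragraph{Quantum oracles.}
The matrix $X\in\R^{n\times d}$ with rows $X_i\in\B_d$ is given by the unitary $O_X\colon|i,j,z\rangle\mapsto|i,j,z\oplus X_{ij}\rangle$. The norm oracle, where used, is $|i,z\rangle\mapsto|i,z\oplus\|X_i\|^2\rangle$.

\paragraph{Quantum complexity measure.}
\emph{Cost} counts queries, two-qubit gates, and classical steps. No quantum random access memory is used. As in \cite{LCW}, an arithmetic operation costs $\tO(1)$. Our estimates need only additive accuracy, so they can be computed with half the allowed error and then rounded to logarithmically many bits.

A subroutine succeeds \emph{with high probability} (w.h.p.) if its failure probability can be made at most any given $\beta$, and $\tO$ hides polylogarithmic factors in all parameters, including $1/\beta$. Each call uses fresh randomness, so its guarantee holds conditionally on the past. Every algorithm below makes $\mathrm{poly}(1/\eps)$ calls to Fact~\ref{fact:min} and Lemma~\ref{lem:est}. By a union bound, we may analyze it assuming that all of them succeed.

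\paragraph{Quantum search.}
A \emph{circuit} always means a deterministic classical circuit that may query the input. It can be run reversibly, hence in superposition, at a constant multiple of its cost. We need two facts about quantum computation.

\begin{fact}[D\"urr and H{\o}yer \cite{DH}]\label{fact:min}
If $f\colon[N]\to\R$ is computed by a circuit of cost $C$, then a minimizer of $f$ can be found w.h.p.\ at cost $\tO(C\sqrt N)$.
\end{fact}

\begin{fact}[Bennett, Bernstein, Brassard, and Vazirani \cite{BBBV}]\label{fact:search}
Distinguishing, with bounded error, the zero string in $\{0,1\}^N$ from the strings with exactly one $1$ requires $\Omega(\sqrt N)$ quantum queries.
\end{fact}

\paragraph{Notations.}
We write $w(j)$ for the $j$th coordinate of $w$, and $e_1,\dots,e_d$ for the standard basis. For problems without a kernel, $\Psi$ is the identity. In general, an efficient representation of $\bar w$ lets a circuit of cost $\tO(1)$ evaluate $\ip{\bar w}{\Psi(a)}$ at any $a\in\{0,e_1,\dots,e_d\}$. When $\Psi$ is the identity, this is the output model of the introduction.\footnote{For kernels one could instead ask for the coordinates of $\bar w$ in the usual monomial basis. Our outputs provide these too. The lower bounds are unaffected, because $O(1)$ such coordinates determine $\ip{\bar w}{\Psi(e_1)}$ and $\ip{\bar w}{\Psi(0)}$ to any constant accuracy.} All our outputs have the form $\bar w=\sum_s\alpha_s\Psi(X_{i_s})$ with $\mathrm{poly}(1/\eps)$ terms, so the list of pairs $(i_s,\alpha_s)$ is an efficient representation. The outputs in \cite{LCW} have the same form.

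%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Linear classification}\label{sec:linear}

\subsection{Techniques}

\paragraph{Accurate estimates in place of multiplicative weights.}
The algorithm of \cite{CHW} reads one entry of each point per round. Its estimates of $\ip{X_i}{w}$ are therefore very noisy, and multiplicative weights are needed to average the noise over time. The quantum version cannot store the $n$ weights and recomputes each from the whole history, at a cost of $\tO(1/\eps^2)$ queries. But for that price one can estimate $\ip{X_i}{w}$ to within $\eps$, using one fixed set of coordinates for all $i$. The worst-classified point can then be found directly by minimum finding.

\paragraph{A running bound in place of norm estimation.}
Adding a point $x$ to a long vector $y$ increases its length by about $\ip{x}{y/\|y\|}$. When $x$ is the worst-classified point, this is the margin we have just estimated. The sum of these estimates, with a little slack, thus bounds the length of $y$ and can serve as its normalization. The same sum proves convergence, because after $T$ rounds the length is at least $T\sigma$.

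\subsection{Quantum speedup for inner products}

Call a circuit $E$ a \emph{$\delta$-estimator of $w$} if $|E(i)-\ip{X_i}{w}|\le\delta$ for every $i\in[n]$.

\begin{lemma}\label{lem:est}
Let $0<\delta\le1$, and let $w\in\B_d$ be such that $j\mapsto w(j)$ has a circuit of cost $C\ge1$. At cost $\tO(C\sqrt d/\delta^2)$ one can construct a circuit of cost $\tO(1/\delta^2)$ that is w.h.p.\ a $\delta$-estimator of $w$.
\end{lemma}

\begin{proof}
Let $m=\lceil8/\delta^2\rceil$, and let $P=2^\ell$ be the least power of two above $d$. Identify $\{0,\dots,P-1\}$ with $\mathbb F_2^\ell$ and choose a uniformly random affine map $h$ from this space to itself. The values $h(j)$ are uniform and pairwise independent, and each costs $\tO(1)$ to compute. Put
\[
S=\{j\in[d]:h(j)\le Pm\,w(j)^2\},\qquad
p_j=\Pr[j\in S]=\min\Big\{1,\frac{\lfloor Pm\,w(j)^2\rfloor+1}{P}\Big\}.
\]
Since $p_j\le m\,w(j)^2+1/d$, we have $\E|S|\le m+1$. The sum
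\[
Z_i=\sum_{j\in S}X_{ij}\,\frac{w(j)}{p_j}
\]
has mean $\ip{X_i}{w}$. For each $j$, either $p_j=1$ or $p_j>m\,w(j)^2$. So pairwise independence gives
\[
\Var Z_i=\sum_{j\in[d]}X_{ij}^2\,w(j)^2\,\frac{1-p_j}{p_j}\le\frac{\|X_i\|^2}{m}\le\frac{\delta^2}{8}.
\]
Now keep only the first $8(m+1)$ elements of $S$. By Markov's inequality, this changes $S$ with probability at most $1/8$. Together with Chebyshev's inequality, this shows that the truncated $Z_i$ is within $\delta$ of $\ip{X_i}{w}$ with probability at least $3/4$.

Draw $K$ such sets independently, where $K$ is the least odd integer above $8\ln(n/\beta)$, and let $E(i)$ be the median of the $K$ truncated sums. By Hoeffding's inequality, $E(i)$ errs by more than $\delta$ with probability at most $e^{-K/8}\le\beta/n$. Hence $E$ is a $\delta$-estimator with probability at least $1-\beta$.

It remains to list the sets. To find the first element of $S$ after $j_0$, apply Fact~\ref{fact:min} to the function on $[d]$ that equals $j$ if $j\in S$ and $j>j_0$, and equals $d+1$ otherwise. All $K$ truncated sets are listed by $O(Km)$ such calls, each of cost $\tO(C\sqrt d)$. We then hard-wire the $O(Km)$ pairs $(j,w(j)/p_j)$ into the circuit for $E$.
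\end{proof}

\subsection{A perceptron without norm estimation}

\begin{theorem}\label{thm:linear}
With high probability, Algorithm~\ref{alg:linear} returns $\bar w\in\B_d$ with $\min_i\ip{X_i}{\bar w}\ge\sigma-\eps$. Its cost is $\tO(\sqrt n/\eps^4+\sqrt d/\eps^6)$.
\end{theorem}

\begin{algorithm}[ht]
Let $\delta=1/\lceil4/\eps\rceil$, $T=1/\delta^2$, $y_0=0$, and $r_0=1/\delta$\;
\For{$t=0$ \KwTo $T-1$}{
  Construct a $\delta$-estimator $E_t$ of $w_t:=y_t/r_t$ (Lemma~\ref{lem:est})\label{line:est}\;
  Find $i_t$ minimizing $E_t$ (Fact~\ref{fact:min}), and let $g_t=E_t(i_t)$\;
  Let $y_{t+1}=y_t+X_{i_t}$ and $r_{t+1}=r_t+g_t+2\delta$\;
}
Return $\bar w=w_t$ for a $t$ that maximizes $g_t$\;
\caption{Linear classification. The vector $y_t$ is stored as the list $i_0,\dots,i_{t-1}$.}
\label{alg:linear}
\end{algorithm}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:inv}
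r_t\ge\sqrt{\|y_t\|^2+\delta^{-2}}.
\end{equation}
This holds for $t=0$. If it holds for $t$, then $\|w_t\|\le1$, so Lemma~\ref{lem:est} applies, and also $1\le\delta r_t$. Therefore
\[
\|y_{t+1}\|^2+\delta^{-2}\le r_t^2+2r_t\ip{X_{i_t}}{w_t}+1\le r_t^2+2r_t(g_t+2\delta)\le r_{t+1}^2.
\]
Moreover $r_{t+1}>0$, because $r_t\ge1$ and $g_t\ge-1-\delta$. This proves \eqref{eq:inv}.

Let $u$ attain the maximum in \eqref{eq:sigma}. Since $r_0=T\delta$,
\[
T\sigma\le\ip{y_T}{u}\le r_T=r_0+\sum_{t<T}(g_t+2\delta)\le T\big(\max_tg_t+3\delta\big).
\]
For all $i$ and $t$ we have $\ip{X_i}{w_t}\ge E_t(i)-\delta\ge g_t-\delta$. So the margin of $\bar w$ is at least $\sigma-4\delta\ge\sigma-\eps$.

A coordinate of $w_t$ costs $\tO(T)$. Each of the $T$ rounds therefore spends $\tO(T\sqrt d/\delta^2)$ to construct $E_t$ and $\tO(\sqrt n/\delta^2)$ to minimize it.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

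\section{Applications}

\subsection{Kernel methods}\label{sec:kernel}

\begin{theorem}\label{thm:kernel}
Let $L=q$ for the polynomial kernel and $L=2$ for the Gaussian kernel. Kernel-based classification can be solved w.h.p.\ at cost $\tO\big(L^2(\sqrt n/\eps^8+\sqrt d/\eps^6)\big)$.
\end{theorem}

\begin{proof}
The correctness proof of Theorem~\ref{thm:linear} is valid for points in the unit ball of any real Hilbert space, and $\|\Psi(X_i)\|^2=k(X_i,X_i)\le1$. So we run Algorithm~\ref{alg:linear} on the points $\Psi(X_i)$. Only Line~\ref{line:est} needs a new implementation.

An estimate of $z=\ip{X_i}{X_{i'}}$ with error $\gamma$ gives an estimate of $k(X_i,X_{i'})$ with error $L\gamma$. For the polynomial kernel, move the estimate to the nearest point of $[-1,1]$, where $z\mapsto z^q$ is $q$-Lipschitz. For the Gaussian kernel, query the two norms and apply the $2$-Lipschitz function $z\mapsto\exp(\min\{0,\,2z-\|X_i\|^2-\|X_{i'}\|^2\})$.

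Whenever an index $i_s$ is chosen, apply Lemma~\ref{lem:est} to the row $X_{i_s}$ with accuracy $\delta^2/L$. This costs $\tO(L^2\sqrt d/\delta^4)$ and yields a circuit $\tilde k_s$ of cost $\tO(L^2/\delta^4)$ with $|\tilde k_s(i)-k(X_i,X_{i_s})|\le\delta^2$ for all $i$. Let
\[
E_t(i)=\frac1{r_t}\sum_{s<t}\tilde k_s(i).
\]
By \eqref{eq:inv}, this differs from $\ip{\Psi(X_i)}{w_t}$ by at most $T\delta^2/r_t\le\delta$, as required. Minimizing $E_t$ costs $\tO(TL^2\sqrt n/\delta^4)$. Summing over the $T$ rounds gives the bound.
\end{proof}

\subsection{Quadratic problems}

\subsubsection{Minimum enclosing ball}\label{sec:meb}

Write $F(w)=\max_i\|w-X_i\|^2$.

\begin{theorem}\label{thm:meb}
With high probability, Algorithm~\ref{alg:meb} returns $\bar w\in\B_d$ with $F(\bar w)\le\min_{u\in\R^d}F(u)+\eps$. Its cost is $\tO(\sqrt n/\eps^3+\sqrt d/\eps^4)$.
\end{theorem}

\begin{algorithm}[ht]
Let $w_0=0$, and choose $T=\tO(1/\eps)$ with $4(1+\ln T)\le\eps T/2$\;
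\For{$t=0$ \KwTo $T-1$}{
  Construct an $(\eps/8)$-estimator $E_t$ of $w_t$ (Lemma~\ref{lem:est})\;
  Find $i_t$ minimizing $2E_t(i)-\|X_i\|^2$ (Fact~\ref{fact:min})\;
  Let $w_{t+1}=(t\,w_t+X_{i_t})/(t+1)$\;
}
Return $\bar w=\frac1T\sum_{t<T}w_t$\;
\caption{Minimum enclosing ball. The vector $w_t$ is stored as the list $i_0,\dots,i_{t-1}$.}
\label{alg:meb}
\end{algorithm}

\begin{proof}
All the $w_t$, and hence $\bar w$, lie in $\B_d$ by convexity. The quantity minimized in round $t$ is within $\eps/4$ of $\|w_t\|^2-\|w_t-X_i\|^2$. So $x=X_{i_t}$ satisfies $\|x-w_t\|^2\ge F(w_t)-\eps/2$. For any $u\in\R^d$, expanding the squares gives
\begin{align*}
(t+1)\|w_{t+1}-u\|^2-t\|w_t-u\|^2&=\|x-u\|^2-\|x-w_t\|^2+\frac{\|x-w_t\|^2}{t+1}\\
&\le F(u)-F(w_t)+\frac\eps2+\frac4{t+1}.
\end{align*}
Summed over $t<T$, the left side is $T\|w_T-u\|^2\ge0$. By the convexity of $F$ and the choice of $T$,
\[
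F(\bar w)\le\frac1T\sum_{t<T}F(w_t)\le F(u)+\eps.
\]
Each of the $T$ rounds costs $\tO\big((T\sqrt d+\sqrt n)/\eps^2\big)$.
\end{proof}

\subsubsection{\texorpdfstring{$\ell^2$}{l2}-margin SVM}\label{sec:svm}

This problem needs no new algorithm. We have $0\le\sigma\le1$, and for every $w\in\R^d$,
\[
\min_i\big(2\ip{X_i}{w}-\|w\|^2\big)\le2\sigma\|w\|-\|w\|^2\le\sigma^2.
\]
So it suffices to achieve $\min_i\ip{X_i}{\bar w}^2\ge\sigma^2-\eps$. Run Algorithm~\ref{alg:linear} with error $\eps/2$. If $\sigma\ge\eps/2$, then $\ip{X_i}{\bar w}^2\ge(\sigma-\eps/2)^2\ge\sigma^2-\eps$ for all $i$. Otherwise $\sigma^2-\eps<0$ and there is nothing to prove. This completes the upper bounds of Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Quantum lower bounds}\label{sec:lower}

\subsection{One reduction for all four problems}

\begin{theorem}\label{thm:lower}
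Let $n,d\ge4$ and $\eps\le0.04$, with $\eps\le0.01$ for MEB. For each problem in Theorem~\ref{thm:main}, returning an efficient representation of a valid $\bar w$ with probability at least $2/3$ requires $\Omega(\sqrt n+\sqrt d)$ queries. This holds even if all rows are standard basis vectors, in which case the norm oracle gives no information.
\end{theorem}

On such inputs, one value of any valid output counts the distinct rows.

\begin{lemma}\label{lem:count}
Suppose that the rows are standard basis vectors, that $X_1=e_1$, and that the number of distinct rows is $\nu\in\{1,2,4\}$. For each problem, with $\eps$ as above, the number $\theta=\ip{\bar w}{\Psi(e_1)}$ obtained from any valid $\bar w$ determines $\nu$.
\end{lemma}

\begin{proof}
Let $v_1=\Psi(e_1),v_2,\dots,v_\nu$ be the images of the distinct rows, and let $c$ be their mean. They are unit vectors with a common pairwise inner product $\kappa$, which is $e^{-2}$ for the Gaussian kernel and $0$ in all other cases. Hence, for every $a\in[\nu]$,
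\[
\ip{v_a}{c}=\|c\|^2=\kappa+(1-\kappa)/\nu.
\]

\emph{Linear and kernel-based classification.} The vector $c/\|c\|$ has margin $\|c\|$. So the numbers $\ip{v_a}{\bar w}$ are all at least $\|c\|-\eps$, while their mean $\ip{c}{\bar w}$ is at most $\|c\|$. Thus $\|c\|-\eps\le\theta\le\|c\|+3\eps$. For $\nu=1,2,4$, the values of $\|c\|$ are $1,\ 0.7071\ldots,\ 0.5$ if $\kappa=0$, and $1,\ 0.7534\ldots,\ 0.5928\ldots$ if $\kappa=e^{-2}$. They are more than $0.16\ge4\eps$ apart.

\emph{SVM.} The choice $w=c$ has value $1/\nu$. So the numbers $\ip{v_a}{\bar w}^2$ are all at least $1/\nu-\eps$, while their sum is at most $1$. Thus $1/\nu-\eps\le\theta^2\le1/\nu+3\eps$, and the values of $1/\nu$ are at least $1/4$ apart.

\emph{MEB.} We have $F(c)=1-1/\nu$, while the mean of the numbers $\|\bar w-v_a\|^2$ is $\|\bar w-c\|^2+1-1/\nu$. Thus $|\theta-1/\nu|\le\|\bar w-c\|\le\sqrt\eps\le0.1$, which again determines $\nu$.
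\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $z$ be a bit string indexed by $[N]\times\{0,1\}$ with exactly one $1$, at position $(l,b)$. Computing $b$ with probability $2/3$ takes $\Omega(\sqrt N)$ queries. Indeed, on the zero string, any algorithm gives some answer $b_0\in\{0,1\}$ with probability at most $1/2$. A constant number of runs then distinguishes the zero string from the strings with a single $1$ in $[N]\times\{b_0\}$, and Fact~\ref{fact:search} applies.

We encode $z$ as a data set in two ways, both with $X_1=e_1$.
\begin{enumerate}
\item Let $N=n-1$. Put $X_{1+l}=e_{1+b}$, and let all other rows be $e_1$. Then $\nu=1$ if $b=0$, and $\nu=2$ if $b=1$.
\item Let $N=\lfloor(d-1)/3\rfloor$. For $i\ge2$ put $X_i=e_{1+l+bN(i\bmod3)}$. Then $\nu=2$ if $b=0$, and $\nu=4$ if $b=1$.
\end{enumerate}
In both encodings each entry of $X$ is a fixed function of at most two bits of $z$, so $O(1)$ queries to $z$ simulate $O_X$. Suppose an algorithm finds $\bar w$ with $Q$ queries. Then $\tO(1)$ further queries give $\theta$, and by Lemma~\ref{lem:count} this gives $b$. Hence $Q+\tO(1)=\Omega(\max\{\sqrt n,\sqrt d\})$, and so $Q=\Omega(\sqrt n+\sqrt d)$.
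\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The $\Omega(\sqrt d)$ argument in \cite[Section 5]{LCW} reads a hidden column index off $\bar w$, which requires a search through its coordinates. On the instances used there, the optimum is a combination of $X_1$ and $X_2$ whose coefficients do not depend on that index. That argument therefore does not cover outputs given as combinations of rows. The proof above covers them because it reads only one value of $\bar w$.
\end{remark}

\subsection{The norms are necessary}

The next result is not used in the proof of Theorem~\ref{thm:main}. It justifies the input model.

\begin{proposition}\label{prop:norms}
Let $n\ge2$ and $\eps\le0.01$. If only $O_X$ is available, then MEB and Gaussian-kernel classification require $\Omega(\sqrt{nd})-\tO(\sqrt d)$ queries. For $n=d$ this is $\Omega(n)$.
\end{proposition}

\begin{proof}
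By Fact~\ref{fact:search}, it takes $\Omega(\sqrt{nd})$ queries to distinguish $X=0$ from the matrices with a single nonzero entry $X_{ij}=1$. In the first case the only point is $0$. In the second, the distinct points are $0$ and $e_j$.

For MEB, $\|\bar w\|\le0.1$ in the first case. In the second, the optimum is $1/4$ and $F(\bar w)\ge\|\bar w-e_j/2\|^2+1/4$, so $\bar w(j)\ge0.4$. The largest coordinate of $\bar w$ therefore separates the cases, and Fact~\ref{fact:min} finds it with $\tO(\sqrt d)$ queries.

For the Gaussian kernel, $\ip{\bar w}{\Psi(0)}\ge0.99$ in the first case. In the second, the argument of Lemma~\ref{lem:count} with $\nu=2$ and $\kappa=e^{-1}$ gives $\ip{\bar w}{\Psi(0)}\le\sqrt{(1+e^{-1})/2}+3\eps<0.9$. So one evaluation separates the cases.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}

The bound $\tO(\sqrt n+\sqrt d)$ comes from two searches performed one after the other. A search over columns finds a few coordinates that predict all the margins, and a search over rows finds the worst point. The lower bound hides one bit in each of these two directions. Two questions remain.
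\begin{itemize}
\item What is the optimal dependence on $\eps$? We chose the shortest argument at each step, and the exponents in Table~\ref{tab:eps} are unlikely to be tight.
\item Can Lemma~\ref{lem:est} be carried out as simply in the feature space of a kernel, with only $\sqrt d\cdot\mathrm{poly}(1/\eps)$ preprocessing? This would reduce the term $\sqrt n/\eps^8$ in Theorem~\ref{thm:kernel} to $\sqrt n/\eps^4$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AdW} S.~Apers and R.~de Wolf, \emph{Quantum speedup for graph sparsification, cut approximation and Laplacian solving}, FOCS 2020. arXiv:1911.07306.

\bibitem{BC} M.~B\u{a}doiu and K.~L. Clarkson, \emph{Smaller core-sets for balls}, SODA 2003.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, \emph{Strengths and weaknesses of quantum computing}, SIAM J. Comput. \textbf{26} (1997), 1510--1523.

\bibitem{CHW} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff, \emph{Sublinear optimization for machine learning}, J. ACM \textbf{59} (2012), no.~5. Section numbers refer to arXiv:1010.4408.

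\bibitem{DFMSZ} M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang, \emph{Sampling methods for inner product sketching}, arXiv:2309.16157.

\bibitem{DLT} N.~Duffield, C.~Lund, and M.~Thorup, \emph{Learn more, sample less: control of volume and variance in network measurement}, IEEE Trans. Inform. Theory \textbf{51} (2005), 1756--1775.

\bibitem{DH} C.~D\"urr and P.~H{\o}yer, \emph{A quantum algorithm for finding the minimum}, arXiv:quant-ph/9607014.

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale, \emph{Logarithmic regret algorithms for online convex optimization}, Mach. Learn. \textbf{69} (2007), 169--192.

\bibitem{KM} W.~Krauth and M.~M\'ezard, \emph{Learning algorithms with optimal stability in neural networks}, J. Phys. A \textbf{20} (1987), L745--L752.

\bibitem{LCW} T.~Li, S.~Chakrabarti, and X.~Wu, \emph{Sublinear quantum algorithms for training linear and kernel-based classifiers}, ICML 2019. arXiv:1904.02276.

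\bibitem{LWCW} T.~Li, C.~Wang, S.~Chakrabarti, and X.~Wu, \emph{Sublinear classical and quantum algorithms for general matrix games}, AAAI 2021. arXiv:2012.06519.

\bibitem{Novikoff} A.~B.~J. Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Symposium on the Mathematical Theory of Automata, vol.~12, 1962, 615--622.

\bibitem{Oja} E.~Oja, \emph{Simplified neuron model as a principal component analyzer}, J. Math. Biol. \textbf{15} (1982), 267--273.

\bibitem{PT} C.~Panagiotakopoulos and P.~Tsampouka, \emph{The perceptron with dynamic margin}, arXiv:1105.6041.

\bibitem{RP} A.~Ramdas and J.~Pe\~na, \emph{Towards a deeper geometric, analytic and algorithmic understanding of margins}, arXiv:1406.5311.

\bibitem{Thorup} M.~Thorup, \emph{Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence}, STOC 2013. arXiv:1303.5479.

\bibitem{WKS} N.~Wiebe, A.~Kapoor, and K.~M. Svore, \emph{Quantum perceptron models}, NIPS 2016. arXiv:1602.04799.

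\end{thebibliography}

\end{document}
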